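# CONSTRAINED MARKOV DECISION PROCESSES WITH POSITIVE COSTS: THE PRICE OF STATE TRUNCATION WITHOUT A SLATER CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite truncations of a transient constrained Markov decision process with nonnegative costs are known to converge in value, under standard continuity assumptions, with no Slater condition. We ask how many states must be inspected to find a truncation that matches the best one with $N$ states, up to a tolerance $\epsilon$. We assume that the value is finite, that all immediate costs (including those in the constraints) are at least 1, and that from each state some policy has all its total costs at most $\kappa$. Inspections are counted and computation is not. Fix $\kappa\ge2$ and $\epsilon\le1/2$. Under a Slater condition with fixed constants, $O(N)$ inspections suffice. Without it, the worst-case number for deterministic procedures has the exact order $N\log N/\log\log N$, and randomized procedures need at least order $N\log\log N/\log\log\log N$. The upper bound without a Slater condition is linear in $\kappa$ and does not depend on $\epsilon$, on the number of constraints or on the action sets. For transient models with at most $\alpha$ actions per state and finitely supported initial and transition laws, $O(\alpha\kappa N)$ states suffice, and they are found by Linear Programming.

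## 1 Introduction

A common way to solve a constrained Markov decision process (CMDP) with a countable state space is to keep a finite set of states and to stop the process when it leaves this set. Altman [3, Section 7] studied this scheme for transient MDPs with nonnegative costs, compact action sets and continuous data. He proved that the truncated values increase to the true value along any sequence of finite sets that increases to the state space. His argument requires no Slater condition, that is, no policy that satisfies the constraints strictly. Earlier approximation results [1, 2] relied on conditions of this type.

Convergence leaves open which states should be kept. The natural benchmark is the best set of $N$ states. That set is unknown, since the costs and transitions at a state become available only when the state is inspected. How many states must be inspected to do as well as the benchmark? And does the Slater condition, which is irrelevant to convergence, affect this number?

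We answer these questions for problems with a finite value whose immediate costs are all at least 1. Let $\kappa$ be such that, from each state, some policy has all its total costs at most $\kappa$. (A local version of this bound is enough.) We ask for a value within $\epsilon$ of the benchmark, and we count inspections only.

1. Under a Slater condition, $O(\kappa N)$ inspections suffice. The constant is logarithmic in $1/\epsilon$ and in the constants of that condition (Theorem 4.1).
2. With no Slater condition, $O(\kappa N\log N/\log\log N)$ inspections suffice, with an absolute constant (Theorem 5.1).
3. For deterministic procedures the factor $\log N/\log\log N$ is necessary, already for one constraint, $\kappa=2$ and $\epsilon=1/2$. Randomized procedures also need an unbounded factor. Linear growth in $\kappa$ is necessary as well (Theorem 7.1).
4. For transient MDPs with at most $\alpha$ actions per state and finitely supported laws, $O(\alpha\kappa N)$ inspections suffice with no Slater condition. The procedure solves $O(\kappa N)$ Linear Programs (LPs) (Theorem 6.1).

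The main results are 2 and 3. Without a Slater condition, an arbitrarily small error in a constraint may change the value by a constant, so it is not enough to reduce errors geometrically. We work instead with the family of all sets that could still be the benchmark. Either some states lie in many of these sets and are worth inspecting, or a few of the sets overlap very little. In the second case their union is as good as the worst of them could be, whatever the uninspected data are.

Section 2 contains the model, and Section 3 the properties of terminal costs on which all upper bounds rest. Sections 4 and 5 treat truncation with and without a Slater condition. The LP procedure is in Section 6 and the lower bounds are in Section 7. A combinatorial construction is deferred to the Appendix (Section 8). We close the introduction with the related literature.

Error estimates for prescribed truncations of contracting CMDPs can be found in Altman [4]. Adaptive choices have been studied mainly in planning. Dean et al. [10] add the states through which the current policy is most likely to exit. LAO* (Hansen and Zilberstein [13]) also grows the set along the current policy. For constrained problems, i-dual (Trevizan et al. [19]) adds all exit states; see Schmalz and Trevizan [17] for a recent Lagrangian method. To our knowledge, none of these comes with a comparison to the best set of a given size, and Example 6.1 shows that the two usual expansion rules can be exponentially worse. Křetínský and Meggendorfer [15] show that finding a smallest set that every policy is unlikely to leave is NP-hard, and they search for such sets heuristically. For deterministic shortest paths, the classical comparison is the optimality theorem for A* of Dechter and Pearl [11].

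Our benchmark is modelled on best $N$-term approximation, as used by Cohen, Dahmen and DeVore [9]. Measuring queries against the cheapest certificate follows Charikar et al. [7]. The selection rule in Lemma 5.2 is the one used by Cicalese and Laber [8], and goes back to the local ratio method [5]. The sampling estimate in Lemma 5.1 is that of randomized rounding [16], and Section 4 adapts the usual greedy covering argument (see e.g. [12]). The randomized lower bound uses the idea of linear secret sharing [6, 18].

## 2 The model

Let $\mathbf X$ be a countable set of states, and let $\mathsf A(x)$ be the Borel set of actions at $x$. Action $a$ moves the process from $x$ to $z\in\mathbf X$ with probability $\mathcal P_{xaz}$. With the remaining probability the process is absorbed at a cost-free point outside $\mathbf X$. The initial distribution on $\mathbf X$ is $\beta$. Policies may depend on the history and may randomize, also before the first step. We write $X_t$ and $A_t$, $t\ge1$, for the states and actions.

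There is an immediate cost $c$, also denoted by $d^0$, and there are $K\ge0$ further costs $d^1,\dots,d^K$. All data are measurable, and

$$d^k(x,a)\ge1\qquad\text{for all }x,\ a\text{ and }k=0,\dots,K. \tag{1}$$

Each cost may be rescaled separately, so (1) only requires the costs to be bounded away from zero.

For $Y\subset\mathbf X$ let $T_Y=\inf\{t\ge1:X_t\notin Y\}$. For a policy $u$ put

$$D^k(Y,u)=E^u_\beta\sum_{t<T_Y}d^k(X_t,A_t),\qquad \nu(Y,u;z)=P^u_\beta(T_Y<\infty,\ X_{T_Y}=z),\quad z\in\mathbf X .$$

Given bounds $V_1,\dots,V_K$, the value of the problem truncated to $Y$ is

$$C(Y)=\inf\{D^0(Y,u):\ D^k(Y,u)\le V_k,\ k=1,\dots,K\},$$

where $\inf\emptyset=\infty$. This is the truncation used in [3]. It is nondecreasing in $Y$, and $C:=C(\mathbf X)$ is the value of the original problem. **We assume (1) and $C<\infty$ throughout.**

We write $\langle\cdot,\cdot\rangle$ for the scalar product and $1_S$ for the indicator of a set $S$. Logarithms are natural.

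**Definition 2.1** *(The benchmark)*
Let $\kappa\ge1$. A finite set $Z$ is *$\kappa$-bounded* if for every $x\in Z$ there is a policy $u^x$ with
$$E_x^{u^x}\sum_{t<T_Z}d^k(X_t,A_t)\le\kappa,\qquad k=0,\dots,K.$$
For an integer $N\ge1$, let
$$C_{N,\kappa}=\sup\{C(Z):\ |Z|\le N,\ Z\text{ is }\kappa\text{-bounded}\}.$$

If from each state some policy has all its total costs at most $\kappa$, then every finite set is $\kappa$-bounded, and $C_{N,\kappa}$ is the best value obtainable with $N$ states. This covers discounted problems with bounded costs. If the MDP has a uniform Lyapunov function $\mu$ in the sense of [3], then every finite set on which $\mu\le\kappa$ is $\kappa$-bounded.

**Definition 2.2** *(Procedures)*
A *procedure* is given $\mathbf X$, $\beta$, the bounds $V_k$ and the parameters $N,\kappa,\epsilon$. It inspects states one after another. Inspecting $x$ reveals $\mathsf A(x)$ and all costs and transition probabilities at $x$. Each choice may depend on what has been revealed and, for a randomized procedure, on independent randomness. The output is the set $Y$ of inspected states. The procedure *succeeds* if $C(Y)\ge C_{N,\kappa}-\epsilon$.

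The procedure and the benchmark thus use the same kind of truncation. We put no limit on computation between inspections. The procedures of Sections 4 and 5 optimize over sets of states, and we do not claim that they are computationally efficient.

**Remark 2.1** *(Relation to the dual LP)*
Under the assumptions of [3, Theorem 6.2], $C(Y)$ is the value of the dual LP of that paper restricted to nonnegative functions $\phi$ that vanish outside $Y$. Our problem is therefore that of competing with the best dual solution supported on $N$ states. We do not use this fact.

## 3 Terminal costs

Let $Y$ be finite and let $y:\mathbf X\to[0,\infty)$ have finite support. When the process leaves $Y$ at $z$, we add $y(z)$ to each of the $K+1$ costs. The resulting value is

$$C(Y;y)=\inf\big\{D^0(Y,u)+\langle\nu(Y,u),y\rangle:\ D^k(Y,u)+\langle\nu(Y,u),y\rangle\le V_k,\ k=1,\dots,K\big\}.$$

It is nondecreasing in $y$, and it is known once $Y$ has been inspected.

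**Lemma 3.1** *(Properties of terminal costs)*
*Let $Y$ be finite.*

*(i) $C(Y\cup S)\ge C(Y;1_S)$ for every finite $S$.*

*(ii) $C(Y;\kappa1_{Z\setminus Y})\ge C(Z)$ for every $\kappa$-bounded $Z$.*

*(iii) If $y$ is a convex combination of $y_1,\dots,y_q$, then $C(Y;y)\ge\min_iC(Y;y_i)$.*

**Proof:** (i) A trajectory that leaves $Y$ at a state of $S$ spends at least one more step in $Y\cup S$. By (1), for any set $S$, any $u$ and any $k$,

$$D^k(Y\cup S,u)\ge D^k(Y,u)+\langle\nu(Y,u),1_S\rangle. \tag{2}$$

This implies (i).

(ii) Given $u$, let $u'$ follow $u$ until $T_Y$, and switch to $u^x$ if $X_{T_Y}=x\in Z$. Costs are incurred between $T_Y$ and $T_Z$ only if $T_Y<T_Z$, and then $X_{T_Y}\in Z\setminus Y$. Hence, for all $k$,
$$D^k(Z,u')\le D^k(Y,u)+\langle\nu(Y,u),\kappa1_{Z\setminus Y}\rangle .$$

(iii) For each $u$ there is an $i$ with $\langle\nu(Y,u),y_i\rangle\le\langle\nu(Y,u),y\rangle$. If $u$ is feasible for $y$, then it is feasible for this $y_i$, at no larger cost. ■

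## 4 State truncation under a Slater condition

**Theorem 4.1** *(A linear bound)*
*Assume (1) and let $0<\epsilon\le1$. Suppose that we are given numbers $\bar C$ and $\sigma>0$ such that some policy $v$ satisfies*
$$D^0(\mathbf X,v)\le\bar C,\qquad D^k(\mathbf X,v)\le V_k-\sigma,\quad k=1,\dots,K .$$
*Then a deterministic procedure succeeds after at most $nN$ inspections, where*
$$n=\Big\lceil\kappa\log\frac{2\bar C(1+2\bar C/\sigma)}{\epsilon}\Big\rceil .$$

**Proof:** Start from $Y_0=\emptyset$. For $t<n$ choose $S_t$ with $|S_t|\le N$ and
$$C(Y_t;\kappa1_{S_t})\ge\min\Big\{\bar C,\ \sup_{|S|\le N}C(Y_t;\kappa1_S)\Big\}-\epsilon/2 .$$
Inspect $S_t$ and put $Y_{t+1}=Y_t\cup S_t$.

Let $V_0=C_{N,\kappa}-\epsilon/2$. Since $C_{N,\kappa}\le C\le\bar C$, Lemma 3.1 (ii) gives $C(Y_t;\kappa1_{S_t})\ge V_0$. Define
$$G(Y;y)=\inf_u\Big[\max_{0\le k\le K}\big(D^k(Y,u)-V_k\big)+\langle\nu(Y,u),y\rangle\Big].$$
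Then $G(Y_t;\kappa1_{S_t})\ge0$, and $G$ is concave in $y$. With (2) we obtain
$$G(Y_{t+1};0)\ge G(Y_t;1_{S_t})\ge(1-1/\kappa)\,G(Y_t;0).$$
As $G(\emptyset;0)\ge-\bar C$, it follows that $G(Y_n;0)\ge-\eta$, where $\eta=\bar Ce^{-n/\kappa}$. By the choice of $n$, we have $\eta(1+2\bar C/\sigma)\le\epsilon/2$.

Let $u$ be feasible for the problem truncated to $Y_n$. Let $u'$ use $v$ with probability $2\eta/\sigma\le1$ and $u$ otherwise. Then $D^k(Y_n,u')\le V_k-2\eta$ for $k\ge1$. The bound on $G$ therefore forces $D^0(Y_n,u')\ge V_0-\eta$. Hence
$$D^0(Y_n,u)\ge V_0-\eta-2\eta\bar C/\sigma\ge C_{N,\kappa}-\epsilon .\qquad ■$$

## 5 State truncation without a Slater condition

Let $r(N)$ be the least positive integer $r$ with $r^r\ge2N$. Then $r(N)\ge2$, and $r(N)\sim\log N/\log\log N$ as $N\to\infty$.

**Theorem 5.1** *(The general bound)*
*Assume (1) and $C<\infty$. For all $N\ge1$, $\kappa\ge1$ and $\epsilon>0$, a deterministic procedure succeeds after at most $11\,\kappa N\,r(N)$ inspections.*

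The proof rests on two lemmas. Throughout this section,
$$r=r(N),\qquad q=\lceil\kappa r\rceil\le\tfrac32\kappa r,\qquad p=\frac1{9\kappa r}.$$

**Lemma 5.1** *(Common states or small overlaps)*
*Let $\mathcal S$ be a nonempty family of subsets of a countable set $E$, each with at most $N$ points. At least one of the following holds.*

*(a) Some probability measure $\pi$ on $E$ satisfies $\pi(S)\ge p$ for all $S\in\mathcal S$.*

*(b) There are $S_1,\dots,S_q\in\mathcal S$, not necessarily distinct, such that no point lies in more than $r$ of them.*

**Proof:** If $\emptyset\in\mathcal S$, then (b) holds. Assume that $\emptyset\notin\mathcal S$ and that (a) fails.

The subprobability measures on $E$ are compact under pointwise convergence, and each condition $\pi(S)\ge p$ is closed. A nonzero subprobability measure can be normalized. So (a) already fails for a finite subfamily. By the minimax theorem for matrix games, there is a distribution on this subfamily under which each point belongs to the random set with probability less than $p$.

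Draw $2q$ sets independently from this distribution. Call a draw *bad* if one of its points lies in at least $r$ of the other draws. Conditioning on the draw, we see that it is bad with probability at most
$$N\binom{2q}{r}p^r\le N\Big(\frac{2eqp}{r}\Big)^r\le N\Big(\frac{3e}{9r}\Big)^r\le\frac N{r^r}\le\frac12 .$$
In some outcome, therefore, at least $q$ draws are not bad. Any $q$ of these satisfy (b). ■

Next we describe how to select states from a sequence of probability measures. Start with $Y_0=\emptyset$ and with levels $\ell_0\equiv0$ on $\mathbf X$. At stage $t$ we are given a probability measure $\pi_t$ on $\mathbf X\setminus Y_t$. Let $x_t$ attain
$$s_t=\min\Big\{\frac{1-\ell_t(x)}{\pi_t(x)}:\ \pi_t(x)>0\Big\},$$
and put

$$\ell_{t+1}=\ell_t+s_t\pi_t,\qquad Y_{t+1}=Y_t\cup\{x_t\}. \tag{3}$$

The minimum is attained because $\ell_t$ and $\pi_t$ are summable.

**Lemma 5.2** *(The selection rule, cf. [8])*
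*However the $\pi_t$ are chosen, rule (3) gives $\min_{t<n}\pi_t(Z)\le|Z|/n$ for every finite $Z$ and every $n\ge1$.*

**Proof:** All levels stay in $[0,1]$, and $\ell_n=1$ at the $n$ distinct states $x_0,\dots,x_{n-1}$. Thus $\sum_{t<n}s_t=\sum_x\ell_n(x)\ge n$, whereas $\sum_{t<n}s_t\pi_t(Z)=\sum_{x\in Z}\ell_n(x)\le|Z|$. ■

**Proof of Theorem 5.1:** Let $n=\lfloor N/p\rfloor+1$. At stage $t<n$ the set $Y_t$ has been inspected, and we compute
$$w_t=\sup_{|S|\le qN}C(Y_t;1_S),\qquad \mathcal S_t=\{S\subset\mathbf X\setminus Y_t:\ |S|\le N,\ C(Y_t;\kappa1_S)>w_t\}.$$
Lemma 3.1 (i) shows that $w_t\le C<\infty$. If $\mathcal S_t$ is empty, no further stage is carried out.

Otherwise apply Lemma 5.1 to $\mathcal S_t$. Alternative (b) is impossible. Indeed, the union $S$ of the sets in (b) would have at most $qN$ states, and
$$\frac1q\sum_{i=1}^q\kappa1_{S_i}\le\frac{\kappa r}{q}\,1_S\le1_S .$$
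Lemma 3.1 (iii) would then give $C(Y_t;1_S)\ge\min_iC(Y_t;\kappa1_{S_i})>w_t$, contrary to the definition of $w_t$. So there is a probability measure $\pi_t$ on $\mathbf X\setminus Y_t$ with $\pi_t(S)\ge p$ for all $S\in\mathcal S_t$. We select $x_t$ by (3) and inspect it.

Let $Z$ be $\kappa$-bounded with $|Z|\le N$. We claim that $Z\setminus Y_t\notin\mathcal S_t$ at some stage. This is clear if some $\mathcal S_t$ is empty. If none is, Lemma 5.2 gives a stage with $\pi_t(Z)\le N/n<p$, and the claim follows again. At that stage, by Lemma 3.1 (ii),
$$w_t\ge C(Y_t;\kappa1_{Z\setminus Y_t})\ge C(Z).$$
Hence $\max_tw_t\ge C_{N,\kappa}$.

To finish, take a stage $t$ with the largest $w_t$, choose $S$ with $|S|\le qN$ and $C(Y_t;1_S)\ge w_t-\epsilon$, and inspect $S$. The output contains $Y_t\cup S$, so the procedure succeeds by Lemma 3.1 (i). The number of inspections is at most
$$n+qN\le9\kappa rN+1+\tfrac32\kappa rN\le11\kappa rN.\qquad ■$$

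**Remark 5.1** *(One sequence for all $N$)*
Fix $\kappa$ and any nonincreasing sequence $\epsilon_N>0$. Run the procedure for $N=1,2,4,\dots$ and take the successive unions of the outputs. For every $N$, one of these unions has at most $44\kappa Nr(2N)$ states and value at least $C_{N,\kappa}-\epsilon_N$.

## 6 An LP approach for finite action sets

In this section the MDP is transient: under every policy and from every initial state, the expected number of visits to each state is finite. The action sets are finite, and $\beta$ and all $\mathcal P_{xa\cdot}$ have finite supports, of any size.

Let $Y$ be finite. It is standard [4, 14] that the vectors of expected state-action counts before $T_Y$ form the polytope
$$\mathbf Q(Y)=\Big\{\rho\ge0:\ \sum_a\rho(z,a)=\beta(z)+\sum_{x\in Y,\,a}\rho(x,a)\mathcal P_{xaz},\ z\in Y\Big\}.$$
The costs of $\rho$ are $\langle\rho,d^k\rangle$, and its exit probabilities are

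$$\nu_\rho(z)=\beta(z)+\sum_{x\in Y,\,a}\rho(x,a)\mathcal P_{xaz},\qquad z\notin Y. \tag{4}$$

All the $\nu_\rho$ are supported on one finite set $\partial Y\subset\mathbf X\setminus Y$.

**Theorem 6.1** *(A linear bound with no Slater condition)*
*Assume (1), $C<\infty$ and the conditions above, with $|\mathsf A(x)|\le\alpha$ for all $x$. Let $b=\lceil2\kappa N\rceil$. For every $\epsilon>0$, a deterministic procedure succeeds after at most $(\alpha+2)b$ inspections. It solves at most $b+2$ Linear Programs.*

**Proof:** Let $\|\nu\|_b$ be the sum of the $b$ largest entries of $\nu$, or of all entries if there are fewer. Then
$$\|\nu\|_b=\max\Big\{\langle\nu,y\rangle:\ 0\le y\le1,\ \sum_zy(z)\le b\Big\}=\min_{s\ge0}\Big[bs+\sum_z(\nu(z)-s)^+\Big].$$
The last expression shows that the following problem is an LP:

$$\mathbf{LP}(Y):\quad\min_{\rho\in\mathbf Q(Y)}\ \langle\rho,d^0\rangle+\|\nu_\rho\|_b\quad\text{s.t.}\quad\langle\rho,d^k\rangle+\|\nu_\rho\|_b\le V_k,\quad k=1,\dots,K.$$

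It is feasible, by (2) with $S=\mathbf X\setminus Y$.

At stage $t<b$ we solve $\mathbf{LP}(Y_t)$. Let $w_t$ be its value, $\rho_t$ an optimal solution, and $\nu_t=\nu_{\rho_t}$. If $\nu_t=0$, no further stage is carried out. Otherwise let $\pi_t$ be the normalized restriction of $\nu_t$ to its $b$ largest entries, and inspect the state selected by (3).

Let $Z$ be $\kappa$-bounded with $|Z|\le N$. We claim that $\kappa\nu_t(Z)\le\|\nu_t\|_b$ at some stage. This is clear if some $\nu_t$ vanishes. Otherwise Lemma 5.2 gives a stage with $\pi_t(Z)\le N/b$. Each entry of $\nu_t$ outside the $b$ largest is at most $\|\nu_t\|_b/b$, so
$$\nu_t(Z)\le\big(\pi_t(Z)+N/b\big)\|\nu_t\|_b\le\|\nu_t\|_b/\kappa ,$$
as claimed. At that stage $\rho_t$ is feasible for the terminal cost $\kappa1_{Z\setminus Y_t}$, with cost at most $w_t$. Lemma 3.1 (ii) gives $w_t\ge C(Z)$.

Now fix a stage $t$ with the largest $w_t$, so that $w_t\ge C_{N,\kappa}$. Put $V_0=w_t-\epsilon$ and
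$$\Psi(\rho,y)=\max_{0\le k\le K}\big(\langle\rho,d^k\rangle-V_k\big)+\langle\nu_\rho,y\rangle,$$
where $\rho\in\mathbf Q(Y_t)$, $y\in[0,1]^{\partial Y_t}$ and $\sum_zy(z)\le b$. By the definition of $w_t$, we have $\max_y\Psi(\rho,y)>0$ for every $\rho$. The function $\Psi$ is convex and piecewise linear in $\rho$ and affine in $y$, and both variables range over polytopes. By the minimax theorem there is a $y$ with $\min_\rho\Psi(\rho,y)>0$, and it is found by one LP. In particular, $C(Y_t;y)\ge V_0$.

It remains to round $y$. Consider the polytope of all $y'\in[0,1]^{\partial Y_t}$ such that
$$\langle\beta,y'\rangle\ge\langle\beta,y\rangle,\qquad\sum_z\mathcal P_{xaz}y'(z)\ge\sum_z\mathcal P_{xaz}y(z),\quad x\in Y_t,\ a\in\mathsf A(x).$$
Let $y'$ be a vertex that minimizes $\sum_zy'(z)$. At most $b$ of its entries equal 1, and at most $\alpha|Y_t|+1\le\alpha b$ are fractional. We inspect its support $S$. By (4) and Lemma 3.1 (i),
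$$C(Y_t\cup S)\ge C(Y_t;1_S)\ge C(Y_t;y')\ge C(Y_t;y)\ge C_{N,\kappa}-\epsilon .$$
In all, at most $b+(\alpha+1)b$ states are inspected. ■

**Example 6.1** *(The usual expansion rules)*
Let $K=0$, $c\equiv1$ and $h\ge2$. From the initial state the process enters a deterministic path of $2h$ states with probability $1/3$, and a complete binary tree with $h$ levels with probability $2/3$. It is absorbed after the end of the path or after a leaf. The initial state and the path give the value $1+2h/3$, with $N=2h+1$ and $\kappa=2h$.

Suppose first that the controller chooses the child in the tree, and that we always add the most probable exit state of an optimal deterministic policy. As long as a node of the tree is missing, this state is in the tree, and the value is at most $1+2(h-1)/3$. So all $2^h-1$ nodes are added.

Suppose instead that a fair coin chooses the child, and that we add all exit states in each round. With $j\le h$ levels the value is $1+j$, so at least $2^{2h/3}-1$ nodes are needed to reach $1+2h/3$.

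In both cases Theorem 6.1 uses $O(h^2)$ states. ■

## 7 Lower bounds

Let $\mathcal H(N,\kappa)$ be the class of problems that satisfy (1) and have the following properties:

- the state space is finite, the action sets are compact, the data are continuous, and $K=1$;
- both total costs are at most $\kappa$, under every policy and from every state;
- $C(Z)=C<\infty$ for some set $Z$ of at most $N$ states.

In this class $C_{N,\kappa}=C$. We say that an output $Y$ *fails* if $C(Y)<C-1/2$.

**Theorem 7.1** *(Lower bounds)*

*(i) For all large $N$, every deterministic procedure that inspects at most $Nr(N)/25$ states fails on some problem in $\mathcal H(N,2)$.*

*(ii) For all large $N$, every randomized procedure that inspects at most $N\log\log N/(9\log\log\log N)$ states fails with probability at least $3/4$ on some problem in $\mathcal H(N,2)$.*

*(iii) Let $N\ge2$ and $\kappa\ge2$. Every randomized procedure that inspects at most $\kappa(N-1)-1$ states fails with probability at least $3/4$ on some problem in $\mathcal H(N,\kappa)$ with at most two actions per state.*

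Parts (i) and (ii) use a family of sets that is constructed in the Appendix. For an integer $L\ge2$ put $m=2L$ and $R=2L^m$. Given sets $S_1,\dots,S_M$, a *group* is a nonempty set $I$ of at most $m$ indices. We write $S_I=\bigcap_{i\in I}S_i$.

**Lemma 7.1** *(Sets with large intersections)*
*Let $M\ge mR$, and let $E$ have $n\ge M^3$ points. There are $S_1,\dots,S_M\subset E$ such that*

*(a) $|S_i|\le2n/L$ for every $i$, and $|S_I|\ge n/R$ for every group $I$;*

*(b) any $m$ of the sets cover more than $3n/4$ points;*

*(c) for any pairwise disjoint groups $I_1,\dots,I_R$, the sets $S_{I_1},\dots,S_{I_R}$ cover more than $3n/4$ points.*

We follow the progress of a procedure by marking indices. Fix an integer $Q\ge1$ with $4RQ\le n$. A group $I$ is *exposed* by $W\subset E$ if $|S_I\setminus W|<Q$. By (a), the empty set exposes no group.

Initially no index is marked. After each inspection, let $W$ be the set of points of $E$ inspected so far. As long as some group exposed by $W$ has no marked index, take the first such group in a fixed order and mark all its indices. The groups marked in this way are disjoint. If there were $R$ of them, their intersections would cover at most $|W|+RQ$ points. So, by (c), as long as $|W|\le n/2$,

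$$\text{fewer than }mR\text{ indices are marked, and every exposed group contains a marked index.} \tag{5}$$

**Proof of Theorem 7.1:** In all three parts $\mathbf X=\{o\}\cup E$, $|E|=n$, and the process starts at $o$. We write $d=d^1$ and $V=V_1$. At $o$ there is an action *stop*, with $c=2$, $d=V$ and immediate absorption. Every other action has $c=1$. Since *stop* is feasible, $C\le2$. An output that omits $o$ has value 0, so we only consider outputs $Y=\{o\}\cup W$ with $W\subset E$.

**(i)** Take $M=mR=4L^{2L+1}$, where $L$ is the largest integer for which $M^3\le N-1$. Put $n=\lfloor L(N-1)/2\rfloor$ and $Q=1$. Lemma 7.1 applies and gives $|S_i|\le N-1$. Since $L\sim r(N)/6$, the procedure inspects at most $n/2$ states when $N$ is large.

*The problem.* Let $\delta=1/(2n)$ and $V=1+\delta+\dots+\delta^{m-1}$. Each state $x$ will receive a set $\mathcal A_x$ of indices. Apart from *stop*, its actions are the sets $H\subset E$ that meet $S_i$ for every $i\in\mathcal A_x$. Action $H$ has $d=1$. It moves to each point of $H$ with probability $\delta$, and leads to absorption otherwise. The absorption probability is at least $1/2$, so all total costs are at most 2.

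We define the $\mathcal A_x$ while the procedure runs. The set $\mathcal A_o$ contains all indices. When $x\in E$ is inspected, we first update the marks, and then let $\mathcal A_x$ be the set of unmarked indices. States that are never inspected receive the final set of unmarked indices. The procedure is deterministic, so it behaves in the same way on the resulting fixed problem. Let $W$ be the final set of inspected points.

*An exact truncation.* By (5), some index $j$ is never marked. Put $Z=\{o\}\cup S_j$. Every action other than *stop* moves into $S_j$ with probability at least $\delta$. Given that the first action is not *stop*, the expected $d$-cost before $T_Z$ is therefore at least $1/(1-\delta)>V$. So a feasible policy must stop with probability one, and $C(Z)=C=2$.

*Failure of the output.* For $x\in Y$ let $I(x)=\{i\in\mathcal A_x:S_i\subset W\}$. By (b), $|I(x)|<m$. We choose an action at each $x\in Y$.

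If $I(x)=\emptyset$, then $E\setminus W$ is an action at $x$. We choose it, and the process leaves $Y$ at once.

Otherwise $I(x)$ is a group. Its indices were unmarked when $\mathcal A_x$ was defined, so $S_{I(x)}$ then had an uninspected point. Let $z$ be the point of $S_{I(x)}$ that was inspected last. Then $\mathcal A_z\subset\mathcal A_x$. The inspection of $z$ exposed $I(x)$, so by (5) some index of $I(x)$ is missing from $\mathcal A_z$. Hence $I(z)\subsetneq I(x)$. The set $(E\setminus W)\cup\{z\}$ is an action at $x$, and we choose it. It moves to $z$ with probability $\delta$ and leaves $Y$ otherwise.

Since $|I(\cdot)|$ decreases at each step, this policy spends at most $m$ steps in $Y$. Both its costs are at most $1+\delta+\dots+\delta^{m-1}=V$. Thus it is feasible, and $C(Y)\le V<3/2$.

**(ii)** Put $h=12mR$ and $M=2^h$, and identify the indices with the binary words of length $h$. Let $L$ be the largest integer for which $M^{m+2}\le N-1$, and put $n=\lfloor L(N-1)/2\rfloor$. Again Lemma 7.1 applies and $|S_i|\le N-1$. Now $L\sim\log\log N/(2\log\log\log N)$, so the procedure inspects at most $n/2$ states when $N$ is large.

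A *test* is a pair $f=(I,i)$, where $I$ is a group and $i\in I$. Let $Q\le mM^m$ be the number of tests; then $4RQ\le n$. Each test has a word. If $I=\{i\}$, the word is $i$. Otherwise it is the longest common prefix of the words in $I$, followed by the next digit of $i$. Put $\chi_f(j)=1$ if $j$ begins with the word of $f$, and $\chi_f(j)=0$ otherwise. Then

$$\chi_{(I,i)}(i)=1,\qquad\text{and for each }j\notin I\text{ some }i\in I\text{ has }\chi_{(I,i)}(j)=0. \tag{6}$$

For $|I|\ge2$, the second statement holds because the tests of $I$ have two different words of the same length.

*Hiding an index in the costs.* Let $F$ be a matrix whose rows are indexed by the tests and whose columns are indexed by $E$. Row $(I,i)$ vanishes outside $S_I$. Draw all other entries independently and uniformly from $(0,1)$.

If $W$ does not expose $I$, then row $(I,i)$ has at least $Q$ random entries outside $W$. Restricted to the columns outside $W$, it is therefore almost surely not in the span of the other $Q-1$ rows. Fix an $F$ for which this holds for all $W$ and all such rows. Then

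$$\text{every }v\in\mathbb R^Q\text{ that vanishes on the tests of groups exposed by }W\text{ equals }F\Delta\text{ for some }\Delta\text{ that vanishes on }W. \tag{7}$$

In particular, we may choose vectors $\Delta_j$ with $F\Delta_j=\chi(j)$. Let $\eta>0$ be so small that $\eta\|\Delta_j\|_\infty\le1/4$ for all $j$. Let $\mathcal J$ be the compact set of pairs $(j,d)$ with
$$d=\tfrac32\,1_E+\zeta+\eta\Delta_j,\qquad\zeta\in\ker F,\quad\|\zeta\|_2\le\tfrac14 .$$
For these pairs $1\le d\le2$ and $Fd=\frac32F1_E+\eta\chi(j)$.

*The problem.* Let $\mathcal F$ be the set of vectors that dominate some convex combination of the vectors $d1_{S_j}$, $(j,d)\in\mathcal J$. It is closed and convex. We claim that

$$d1_W\notin\mathcal F\qquad\text{if }(j,d)\in\mathcal J,\ |W|\le n/2\text{ and }S_j\not\subset W. \tag{8}$$

Suppose that $d1_W\ge\sum_l\theta_l\,d_l1_{S_{j_l}}$, where $(j_l,d_l)\in\mathcal J$ and the weights $\theta_l>0$ sum to 1. All the sets $S_{j_l}$ lie in $W$. By (b), the indices $j_l$ form a group $I$, and $j\notin I$. By (6), choose $f=(I,i)$ with $\chi_f(j)=0$. Row $f$ is nonnegative and supported on $S_I$. Applying it to the inequality gives
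$$0=\chi_f(j)\ge\sum_l\theta_l\chi_f(j_l)>0,$$
a contradiction. This proves (8).

For a probability vector $a$ on $E$, let $g(a)=\min_{(j,d)\in\mathcal J}\langle a,d1_{S_j}\rangle$. This is a continuous function with values in $[0,2]$. In the situation of (8), a separating hyperplane shows that $\max_a[g(a)-\langle a,d1_W\rangle]>0$. By compactness, all these maxima are at least some $\gamma\in(0,2]$.

The problem associated with $(j,d)\in\mathcal J$ has $V=3/2$. Each $x\in E$ has one action, with constrained cost $d(x)$ and immediate absorption. Apart from *stop*, the actions at $o$ are the probability vectors $a$. Action $a$ has constrained cost $V-(g(a)-\gamma)/8$. It moves to $x$ with probability $a(x)/8$, and leads to absorption otherwise. Condition (1) holds, all total costs are at most 2, and the data at $o$ do not depend on $(j,d)$.

In the truncation to $\{o\}\cup W$, the total constrained cost of action $a$ is
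$$V+\tfrac18\big(\langle a,d1_W\rangle-g(a)+\gamma\big).$$
For $W=S_j$ this exceeds $V$ for every $a$, so $C(\{o\}\cup S_j)=C=2$. If $|W|\le n/2$ and $S_j\not\subset W$, then it is at most $V$ for some $a$, so $C(\{o\}\cup W)\le9/8$. The procedure therefore fails unless it inspects all of $S_j$.

*The procedure rarely finds $j$.* Choose $j$ uniformly, and independently choose $\zeta$ uniformly in its ball. Suppose that $\chi(j)$ and $\chi(j')$ agree on the tests of all groups exposed by $W$. By (7), $\Delta_j-\Delta_{j'}$ agrees on $W$ with a vector of $\ker F$. Replacing $j'$ by $j$ thus acts on $d|_W$ like a translation of $\zeta$ by $\eta$ times that vector. So the laws of $d|_W$ given $j$ and given $j'$ are at total variation distance at most $\varepsilon(\eta)$, where $\varepsilon(\eta)\to0$ as $\eta\to0$. This bound is uniform over the finitely many triples $(W,j,j')$.

Let $s$ be a sequence of inspected points, and let $\mathcal B(s)$ be its set of marked indices. Define $k(s,j)$ as the least $k\ge0$ such that no word of $\mathcal B(s)$ begins with the first $k$ digits of $j$. If there is no such $k$, put $k(s,j)=h$. The *cell* of $j$ consists of the words that share its first $k(s,j)$ digits. The function $k(s,\cdot)$ is constant on each cell, so the cells partition the words. We need two facts about them.

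First, if $s$ exposes $I$, then every $\chi_{(I,i)}$ is constant on each cell. This is clear if the word of the test has length at most $k(s,j)$. If it is longer, its first $k(s,j)$ digits are common to all words of $I$. One of these words is marked, by (5), so the test equals 0 on the cell. Now let $p_j(sx)$ be the probability, given $j$, that the procedure begins by inspecting the points of $s$ and then $x$. It is the expectation of a function of the costs along $s$ with values in $[0,1]$. Hence it varies by at most $\varepsilon(\eta)$ on each cell of $s$.

Second, on each cell of $s$ the mean of $k(sx,j)-k(s,j)$ is at most $2(|\mathcal B(sx)|-|\mathcal B(s)|)$. Indeed, a newly marked word contributes at most one plus the number of consecutive further digits in which it agrees with $j$. These digits of $j$ are uniform on the cell.

Multiply the increments by $2^{-h}p_j(sx)$ and sum over $j$, $s$ and $x$. For the final sequence $s^*$, the two facts and (5) give
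$$E\,k(s^*,j)\le2E|\mathcal B(s^*)|+O(\varepsilon(\eta))\le2mR+O(\varepsilon(\eta)).$$
The implied constant depends only on $n$ and $h$. Fix $\eta$ so small that the right side is at most $3mR$.

If all of $S_j$ is inspected, then $\{j\}$ is exposed, so $j$ is marked and $k(s^*,j)=h=12mR$. By Markov's inequality this has probability at most $1/4$. Hence the procedure fails with probability at least $3/4$ for some $(j,d)$.

**(iii)** Let $n\ge4\kappa N^2$, $\delta=1/(4n)$ and $V=1+\delta(\kappa(N-1)-1)$. The second action at $o$ has $d=1$. It moves to each point of $E$ with probability $\delta$, and leads to absorption otherwise. Each point of $E$ has one action, followed by absorption. We put $d=\kappa$ on a uniformly chosen set $S$ of $N-1$ points, and $d=1$ on the rest of $E$. All total costs are at most $\kappa$.

In the truncation to $\{o\}\cup S$ only *stop* is feasible, so $C(\{o\}\cup S)=C=2$. Until it meets $S$, the procedure behaves as it would if $d\equiv1$ on $E$. It therefore meets $S$ with probability at most $\kappa N^2/n\le1/4$. If it does not meet $S$, the second action is feasible for its output, and $C(Y)\le5/4$. ■

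Since $\mathcal H(N,2)\subset\mathcal H(N,\kappa)$ for $\kappa\ge2$, Theorems 5.1 and 7.1 (i) together give the following.

**Corollary 7.1** *(The exact order)*
*Fix $\kappa\ge2$ and $0<\epsilon\le1/2$. The least number of inspections with which a deterministic procedure succeeds on all problems satisfying (1) and $C<\infty$ is $\Theta(N\log N/\log\log N)$.*

**Remark 7.1** *(On the positivity of the costs)*
Assumption (1) cannot be dropped for the constrained costs. In the proof of (iii), take $N=\kappa=2$ and put $d=0$ on $E\setminus S$. The procedure then has to find the single point of $S$ among $n$ points, so no bound in terms of $N$ and $\kappa$ is possible.

**Remark 7.2** *(What remains open)*
For deterministic procedures, Theorem 5.1 has the right order in $N$ for fixed $\kappa\ge2$, and in $\kappa$ for fixed $N\ge2$. We have not determined the order when both parameters grow. For randomized procedures, a gap remains between Theorem 5.1 and Theorem 7.1 (ii).

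## 8 Appendix: proof of Lemma 7.1

Put each point of $E$ into each $S_i$ independently with probability $1/L$. We use Hoeffding's inequality: a sum of $n$ independent indicators exceeds its mean by $tn$ with probability at most $e^{-2t^2n}$, and the same bound holds for deviations below the mean. Note that $M\ge128$, $M\ge L^2$ and $M\ge4R$.

A point lies in $S_i$ with probability $1/L$, and in $S_I$ with probability at least $L^{-m}=2/R$. So (a) fails with probability at most
$$Me^{-2n/L^2}+2^Me^{-2n/R^2}\le Me^{-2M^2}+2^Me^{-32M}.$$

A point is missed by $m$ given sets with probability $(1-1/L)^m\le e^{-2}$. For $R$ given disjoint groups, it is missed by all their intersections with probability at most $(1-L^{-m})^R\le e^{-2}$. Since $1-e^{-2}-3/4>0.11$, each instance of (b) or (c) fails with probability at most $e^{-n/50}\le e^{-2M^2}$. There are at most $2^M+(R+1)^M\le e^{M^2}$ instances.

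The sum of all these probabilities is less than 1, so some outcome satisfies (a), (b) and (c). ■

## References

[1] E. Altman (1993), "Asymptotic properties of constrained Markov decision processes", *ZOR - Methods and Models of Operations Research*, **37**, pp. 151-170.

[2] E. Altman (1994), "Denumerable constrained Markov decision processes and finite approximations", *Math. of Operations Research*, **19**, pp. 169-191.

[3] E. Altman (1998), "Constrained Markov decision processes with total cost criteria: Lagrangian approach and dual linear program", *Math. Methods of Operations Research*, **48**, pp. 387-417.

[4] E. Altman (1999), *Constrained Markov Decision Processes*, Chapman & Hall/CRC.

[5] R. Bar-Yehuda and S. Even (1985), "A local-ratio theorem for approximating the weighted vertex cover problem", *Annals of Discrete Math.*, **25**, pp. 27-46.

[6] G. R. Blakley (1979), "Safeguarding cryptographic keys", *Proc. AFIPS National Computer Conference*, **48**, pp. 313-317.

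[7] M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan and A. Sahai (2002), "Query strategies for priced information", *J. Computer and System Sciences*, **64**, pp. 785-819.

[8] F. Cicalese and E. S. Laber (2011), "On the competitive ratio of evaluating priced functions", *J. ACM*, **58**, issue 3.

[9] A. Cohen, W. Dahmen and R. DeVore (2001), "Adaptive wavelet methods for elliptic operator equations: convergence rates", *Math. of Computation*, **70**, pp. 27-75.

[10] T. Dean, L. P. Kaelbling, J. Kirman and A. Nicholson (1995), "Planning under time constraints in stochastic domains", *Artificial Intelligence*, **76**, pp. 35-74.

[11] R. Dechter and J. Pearl (1985), "Generalized best-first search strategies and the optimality of A\*", *J. ACM*, **32**, pp. 505-536.

[12] A. Guillory and J. Bilmes (2010), "Interactive submodular set cover", *Proc. International Conference on Machine Learning*.

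[13] E. A. Hansen and S. Zilberstein (2001), "LAO\*: a heuristic search algorithm that finds solutions with loops", *Artificial Intelligence*, **129**, pp. 35-62.

[14] L. C. M. Kallenberg (1983), *Linear Programming and Finite Markovian Control Problems*, Mathematical Centre Tracts 148, Amsterdam.

[15] J. Křetínský and T. Meggendorfer (2020), "Of cores: a partial-exploration framework for Markov decision processes", *Logical Methods in Computer Science*, **16**, issue 4.

[16] P. Raghavan and C. D. Thompson (1987), "Randomized rounding: a technique for provably good algorithms and algorithmic proofs", *Combinatorica*, **7**, pp. 365-374.

[17] J. Schmalz and F. Trevizan (2025), "Solving constrained stochastic shortest path problems with scalarisation", arXiv:2508.17446.

[18] A. Shamir (1979), "How to share a secret", *Communications of the ACM*, **22**, pp. 612-613.

[19] F. Trevizan, S. Thiébaux, P. Santana and B. Williams (2016), "Heuristic search in dual space for constrained stochastic shortest path problems", *Proc. International Conference on Automated Planning and Scheduling*, **26**.
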